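\documentclass[preprint,12pt]{elsarticle}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsthm,amsmath}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\cc}{\mathtt{c}}
\newcommand{\abs}{\mathrm{abs}}
\newcommand{\str}[1]{\operatorname{str}(#1)}
\newcommand{\nt}[1]{\mathsf{#1}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lema}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{ex}{Example}
\newtheorem{note}{Note}

\begin{document}

\begin{frontmatter}

\title{Probability of deriving an expression with the universal grammar: \\ The boundary of computability and the exact degree of unsolvability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In symbolic regression, a probabilistic context-free grammar induces a distribution over expressions, i.e., classes of strings that describe the same family of functions. Primo\v{z}i\v{c}, Todorovski and Petkovi\'c showed that no algorithm calculates the probability of an expression for every grammar, and asked which restrictions of their universal grammar admit one. We determine the exact complexity of the problem: it is $\Pi^1_2$-complete, already for one fixed grammar and one fixed precision. We then classify the restrictions obtained by deleting any of division, absolute value, sine, exponential function and generic constants. The probabilities cannot be approximated when sine is combined with division, with absolute value, or just with generic constants. In all other cases they can be calculated to any precision. This is unconditional for the four arithmetic operations with generic constants and absolute value, and assumes Schanuel's conjecture when sine or the exponential function is present.
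\end{abstract}

\end{frontmatter}

\section{Introduction}

A probabilistic context-free grammar (PCFG) describes a set of strings together with a way of sampling from it. In symbolic regression, the sampled strings are candidate right-hand sides of an equation~\cite{brence}. They usually contain a symbol $\cc$ for a generic constant, and each occurrence of this symbol is fitted to the data separately. Many strings, such as $\cc x+\cc$ and $\cc+\cc x+\cc x$, then describe the same family of functions. What matters for the search is therefore the total probability $P([w])$ of all strings that describe the same family as a given string $w$.

Primo\v{z}i\v{c}, Todorovski and Petkovi\'c~\cite{source} formalized this quantity and gave algorithms for particular grammars of linear, polynomial and rational expressions. They also proved that no algorithm returns $P([w])$ for every grammar and string~\cite[Theorem~4.2]{source}. Their proof builds a separate two-rule grammar for each string and applies Richardson's theorem~\cite{richardson68}. It shows that the problem is at least as hard as the halting problem when the grammar is part of the input. They asked for the most general restriction of their universal grammar that admits an algorithm, and singled out the grammar with four arithmetic operations and generic constants.

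Richardson's theorem has been sharpened by Caviness~\cite{caviness}, Wang~\cite{wang} and Laczkovich~\cite{laczkovich}. These results concern single functions and stay at the level of the halting problem. Much higher complexity is known for first-order formulas, since an expansion of the real field that defines the integers defines all projective sets (see, e.g.,~\cite{hieronymi}). However, a formula can repeat a variable, whereas a string can use each generic constant only once. Overcoming this restriction is the main technical step of the article.

We make three contributions. The first is the exact degree of unsolvability of the problem. Comparing $P([w])$ with a threshold is complete for the level $\Pi^1_2$ of the analytical hierarchy, so no iteration of the halting problem along the computable ordinals suffices to solve it. This holds for the universal grammar itself, with any positive rational rule probabilities, and even if a fixed additive error is allowed. The second contribution is a classification of the 32 restrictions of the universal grammar that keep the ring operations and numerals. Fourteen of them admit no approximation algorithm. These include the one with only sine and generic constants, where all functions are entire. The other eighteen admit approximation with any precision. For eight of them, including the four-operation grammar, this is unconditional; for ten we assume Schanuel's conjecture. The third contribution shows that, for arbitrary grammars, approximation cannot be replaced by exact calculation even for polynomials in one variable.

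Section~2 recalls PCFGs and the required notions from computability theory. Section~3 defines expressions and the restrictions of the universal grammar. Section~4 states and proves the results, and Section~5 lists the questions that remain. Two auxiliary lemmas are proved in the appendices.

\section{Probabilistic context-free grammars}

A PCFG $G$ is a context-free grammar with a probability distribution on the rules of each non-terminal. All rule probabilities in this article are rational. The probability $P(\tau)$ of a parse tree $\tau$ is the product of the probabilities of the rules used in it, and $\str{\tau}$ is the string it derives. The set of derived strings is $L(G)$.

The total probability $Z_G=\sum_\tau P(\tau)$ is at most $1$. It is a coordinate of the least nonnegative solution of a polynomial system that can be read off the rules~\cite{etessami}. By Tarski's decision procedure for the ordered field of reals~\cite{tarski}, we can therefore compare $Z_G$ with any rational number.

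\subsection{Degrees of unsolvability}

We abbreviate \emph{computably enumerable} as c.e.\ and fix an undecidable c.e.\ set $H\subseteq\N$. By the Davis--Putnam--Robinson--Matiyasevich (DPRM) theorem~\cite{matiyasevich}, every c.e.\ subset of $\Z^m$ has the form $\{a\mid \exists \zeta\in\Z^N\colon Q(a,\zeta)=0\}$ for an integer polynomial $Q$. A set $K\subseteq\R^m$ is \emph{effectively closed} if its complement is the union of a c.e.\ family of open boxes with rational corners.

\begin{definition}
A set $C\subseteq\N$ is $\Pi^1_2$ if there is a decidable relation $R$ such that
\begin{equation}\label{eq:pi12}
k\in C\iff \forall\beta\;\exists\alpha\;\forall j\colon R(k,\beta|_j,\alpha|_j).
\end{equation}
Here $\alpha$ and $\beta$ range over infinite sequences of positive integers, and $\alpha|_j$ is the initial segment of length $j$. Complements of $\Pi^1_2$ sets are $\Sigma^1_2$. A real number $\xi$ is $\Pi^1_2$, or $\Sigma^1_2$, if the set $\{q\in\Q\mid q<\xi\}$ is.
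\end{definition}

We use the following standard facts~\cite{rogers}. An arithmetical condition preceded by a block of universal and then a block of existential real quantifiers is $\Pi^1_2$. Both classes contain all arithmetical and hyperarithmetical sets and are closed under conjunction, disjunction and quantification over $\N$. There are $\Pi^1_2$-complete sets with respect to many-one reductions, and they are not $\Sigma^1_2$.

\section{Expression-generating grammars}

Throughout, $O$ is a subset of the five optional symbols $\{/,\abs,\sin,\exp,\cc\}$.

\begin{definition}
An \emph{$O$-term} is a well-formed string built from variables $x_1,\dots,x_n$, rational numerals, $\pi$, $\ln 2$, the operations $+,-,\cdot$, brackets, and the symbols in $O$. The fraction bar in a numeral does not count as division. An \emph{$O$-grammar} is a PCFG that derives only $O$-terms. A \emph{sine term} is a term built from one variable $x$ and rational numerals with $+,-,\cdot$ and $\sin$.
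\end{definition}

Powers in terms abbreviate repeated products. The next definition is that of~\cite{source}, with real variables and real constants.

\begin{definition}
Let $w$ be a term with $m$ occurrences of $\cc$. For $c\in\R^m$, let $f_{w,c}$ be the function obtained by giving the $i$-th occurrence the value $c_i$. Its domain is the set of all points at which it can be evaluated, i.e., at which no division by zero occurs. Put $\Phi(w)=\{f_{w,c}\mid c\in\R^m\}$, and write $v\sim w$ if $\Phi(v)=\Phi(w)$. The class $[w]$ is an \emph{expression}, and its probability in a given PCFG is
$$P([w])=\sum_{\tau\colon \str{\tau}\sim w}P(\tau).$$
\end{definition}

\begin{ex}
We have $\cc-\cc\sim\cc$ and $\cc-\cc\not\sim 0$, because the two constants are independent. The term $1/(1/x)$ describes the identity on $\R\setminus\{0\}$, so it is not equivalent to $x$.
\end{ex}

The universal grammar of~\cite{source} has the start symbol $\nt E$ and the rules
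\begin{align*}
\nt E&\to \nt E+\nt F\;\mid\; \nt E-\nt F\;\mid\; \nt F, &
\nt V&\to x,\\
\nt F&\to \nt F\cdot\nt T\;\mid\; \nt F/\nt T\;\mid\; \nt T, &
\nt C&\to \cc\;\mid\;\pi\;\mid\;\ln 2\;\mid\;\nt Q\;\mid\;(-\nt Q),\\
\nt T&\to (\nt E)\;\mid\;\nt R\;\mid\;\nt V\;\mid\;\nt C, &
\nt Q&\to (\nt N)/(\nt N+1),\\
\nt R&\to \sin(\nt E)\;\mid\;\exp(\nt E)\;\mid\;\abs(\nt E), &
\nt N&\to \nt N+1\;\mid\; 0.
\end{align*}
Generic constants appear in the description of this grammar in~\cite{source}, but not among its displayed rules. The following definition covers both versions.

\begin{definition}
The grammar $G_O$ is obtained by deleting the rules for $\nt F$, $\nt R$ and $\nt C$ that introduce optional symbols outside $O$. If no rule for $\nt R$ remains, we also delete $\nt R$ and $\nt T\to\nt R$. The remaining rules receive arbitrary, but fixed, positive rational probabilities.
\end{definition}

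By adding brackets and spelling out numerals, we can effectively turn any $O$-term in the variable $x$ into an equivalent string of $L(G_O)$. We do so without further mention. In particular, each such term $w$ has $P([w])>0$ in $G_O$.

\section{Probability of generating an expression}

We call $O$ \emph{wild} if it contains $\sin$ and at least one of $/$, $\abs$ and $\cc$. Otherwise we call it \emph{tame}. The two maximal tame sets are $\{/,\abs,\exp,\cc\}$ and $\{\sin,\exp\}$.

\begin{thm}\label{thm:main}
\leavevmode
\begin{enumerate}
\item[(a)] If $O$ is wild, there is an $\epsilon>0$ such that no algorithm approximates $P([w])$ within $\epsilon$ for all $w\in L(G_O)$.
\item[(b)] If $\{\sin,/,\cc\}\subseteq O$, there is a rational $q$ such that the set
$$\{w\in L(G_O)\mid P([w])>q\}$$
is $\Pi^1_2$-complete. For some $\epsilon>0$, every function that approximates $P([w])$ within $\epsilon$ on $L(G_O)$ computes a $\Pi^1_2$-complete set. Moreover, there is a single $w\in L(G_O)$ for which the real number $P([w])$ is not $\Sigma^1_2$.
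\item[(c)] For every $O$, the relation $P([w])>q$ is $\Pi^1_2$, uniformly in the $O$-grammar $G$, the $O$-term $w$ and the rational $q$. With a $\Pi^1_2$-complete oracle, $P([w])$ can be calculated to any precision.
\item[(d)] If $O$ is tame, there is an algorithm that takes an $O$-grammar $G$, an $O$-term $w$ and a rational $\epsilon>0$, and returns $P([w])$ within $\epsilon$. This is unconditional for $O\subseteq\{/,\abs,\cc\}$, and holds under Schanuel's conjecture for the other tame sets.
\end{enumerate}
\end{thm}

The proofs of (a) and (b) use one variable and neither $\pi$ nor $\ln 2$. Parts (c) and (d) allow any number of variables.

\subsection{Undecidability for a fixed grammar}

Since we may not change the grammar, the instances of a hard problem have to be encoded in the strings alone.

\begin{definition}
A \emph{test sequence} for $C\subseteq\N$ consists of a term $w$ and a computable sequence of terms $v_k$, all in the variable $x$, such that $v_k\sim w$ if and only if $k\in C$, and every class other than $[w]$ contains $v_k$ for only finitely many $k$.
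\end{definition}

\begin{lema}\label{lem:test}
Suppose that an undecidable set $C$ has a test sequence of $O$-terms. Then there are rationals $q,\epsilon>0$ such that $C$ is many-one reducible to $\{v\in L(G_O)\mid P([v])>q\}$, and $C$ is computable from every function that approximates $P([v])$ within $\epsilon$ on $L(G_O)$.
\end{lema}

\begin{proof}
Let $p=P([w])>0$. For $k\in C$, we have $P([v_k])=p$. At most $4/p$ classes have probability at least $p/4$, so $P([v_k])<p/4$ for all but finitely many $k\notin C$. Choose rationals $0<\epsilon<p/4$ and $p/2<q<3p/4$. Apart from finitely many exceptions, $k\in C$ if and only if $P([v_k])>q$, and the same holds for any $\epsilon$-approximation of $P([v_k])$. The exceptions lie outside $C$, and the reductions replace them by one fixed non-exceptional index outside $C$.
\end{proof}

The first test sequences come from a version of Richardson's construction with real parameters. It is proved in~\ref{app:closed}.

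\begin{lema}\label{lem:closed}
Let $K\subseteq\R^m$ be effectively closed. There is a polynomial $D(a,x)$ in $a=(a_1,\dots,a_m)$, whose coefficients are sine terms in $x$, with the following properties. If $a\in K$, then $D(a,x)>0$ for all $x$. If $a\notin K$, then $D(a,\cdot)$ takes both positive and negative values.
\end{lema}

\begin{lema}\label{lem:easy}
The set $\N\setminus H$ has a test sequence of $\{\sin,\abs\}$-terms and a test sequence of $\{\sin,/\}$-terms.
\end{lema}

\begin{proof}
Apply Lemma~\ref{lem:closed} to $K=\R\setminus\bigcup_{k\in H}(k-\frac12,k+\frac12)$. Let $w=0$, and let
$$v_k=\abs(D(k,x))-D(k,x)\qquad\text{or}\qquad v_k=0/D(k,x),$$
respectively. In both cases, $v_k\sim 0$ if and only if $k\notin H$.

If $v_j\not\sim0$, then $v_j$ is undefined or nonzero at some point $x_0$. The polynomial $k\mapsto D(k,x_0)$ is positive on the infinite set $\N\setminus H$, and hence for all large $k$. For these $k$, the term $v_k$ has the value $0$ at $x_0$, so $v_k\not\sim v_j$.
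\end{proof}

\subsection{Sharing generic constants}\label{sec:sharing}

The remaining constructions need parameters that occur several times and satisfy equations. We use independent copies of the parameters and let the resulting function record whether any required equation fails. We cannot exclude the failing choices, but we can arrange that they contribute the same set of functions to all the terms being compared.

Suppose we are given
\begin{itemize}
\item a set $S=\{z\in\R^m\mid E(z)=0\}$ and maps $Y_0,Y_1\colon\R^m\to\R^l$, where $E$, $Y_0$ and $Y_1$ are tuples of polynomials with rational coefficients;
\item a polynomial $U(z,x)$ in $z$, not identically zero, whose coefficients are sine terms in $x$.
\end{itemize}
Put $\Delta(z)=\{x\in\R\mid U(z,x)\ne0\}$ and, for $\kappa\in\R$,
$$\Omega_\kappa=\bigl\{\bigl(\Delta(z),\,Y_0(z)+\kappa Y_1(z)\bigr)\bigm| z\in S\bigr\}.$$
By an entire function we mean a real function on $\R$ that extends holomorphically to the complex plane.

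\begin{lema}\label{lem:sharing}
There are a $\{\sin,/,\cc\}$-term $W(\kappa)$ with exactly one occurrence of a placeholder $\kappa$, a vector space $V_0$ of entire functions with $1\in V_0$, a linear map $\ell\colon V_0\to\R^l$ with $\ell(1)=(0,\dots,0,1)$, and a set $\Gamma$ of restrictions of entire functions outside $V_0$, such that for every $\kappa\in\R$,
\begin{equation}\label{eq:sharing}
\Phi(W(\kappa))=\Gamma\cup\bigl\{f|_\Delta\bigm| f\in V_0,\ (\Delta,\ell(f))\in\Omega_\kappa\bigr\}.
\end{equation}
The second component of every pair in $\Omega_\kappa$ lies in the image of $\ell$. If $U=1$, then $W(\kappa)$ can be chosen to be a $\{\cc\}$-term.
\end{lema}

Since the placeholder occurs only once, we also have
$$\Phi(W(\cc))=\bigcup_{\kappa\in\R}\Phi(W(\kappa)).$$
The proof uses two classical devices, multilinearization and Kronecker substitution.

\begin{proof}[Proof of Lemma~\ref{lem:sharing}]
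\emph{Step 1: a basis.} Among the coefficients of $U$, choose a basis $\varphi_1,\dots,\varphi_p$ of their real span. Let $\K$ be the field generated by the values of the coefficients of $U$ at rational points. Every element of $\K$ is the value of a $\{\sin,/\}$-term without variables. By continuity, the $\varphi_i$ remain independent on $\Q$, so $\det(\varphi_i(r_j))\neq0$ for some rationals $r_1,\dots,r_p$. Cramer's rule now gives
$$U(z,x)=\sum_{i=1}^p u_i(z)\varphi_i(x),\qquad u_i\in\K[z].$$

Functions with different orders of vanishing at $0$ are linearly independent. Hence only finitely many orders occur among the nonzero combinations of $\varphi_1,\dots,\varphi_p$. Choose $L$ so that they are all below $L-1$, and put $\varphi_0=x^{L-1}$. Then every nontrivial combination of $\varphi_0,\dots,\varphi_p$ has order less than $L$.

\emph{Step 2: a multilinear system.} Let $g\ge2$ bound the degrees of $u=(u_1,\dots,u_p)$, $E$, $Y_0$ and $Y_1$, and take $g$ copies $z^{(1)},\dots,z^{(g)}$ of the tuple $z$. For a polynomial $F(z)$ of degree at most $g$, obtain $\widehat F$ by replacing each monomial $z_{i_1}\cdots z_{i_d}$, where $i_1\le\dots\le i_d$, with $z^{(1)}_{i_1}\cdots z^{(d)}_{i_d}$. Then $\widehat F$ has degree at most one in each variable, and $\widehat F(z,\dots,z)=F(z)$.

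With new variables $a=(a_1,\dots,a_p)$, define the vector of errors
$$e=\bigl(a-\widehat u,\ \widehat E,\ z^{(2)}-z^{(1)},\ \dots,\ z^{(g)}-z^{(1)}\bigr),$$
and let $r$ be its length. With an $l\times r$ matrix $M$ of new variables, define
$$y=\widehat Y_0+\kappa\widehat Y_1+Me.$$
List the entries of the $z^{(j)}$, the entries of $M$, and $\kappa$ as $b_1,\dots,b_h$, with $b_h=\kappa$. Write $a_0=1$ and $b^J=\prod_{j\in J}b_j$. Every component of $(e,y)$ is a $\K$-linear combination of the monomials $a_ib^J$, where $0\le i\le p$ and $J\subseteq\{1,\dots,h\}$.

\emph{Step 3: the term.} Put $\nu(J)=\sum_{j\in J}2^{j-1}$ and $B_{i,J}=x^{1+L\nu(J)}\varphi_i$. For fixed $J$, a nontrivial combination of the $B_{i,J}$ has order between $L\nu(J)+1$ and $L\nu(J)+L$. These ranges are disjoint and omit $0$. Thus $1$ and the $B_{i,J}$ form a basis of a real vector space $V$. This space contains
$$\Theta(a,b)=x\Bigl(\varphi_0+\sum_{i=1}^pa_i\varphi_i\Bigr)\prod_{j=1}^h\bigl(1+b_jx^{2^{j-1}L}\bigr)=\sum_{i,J}a_ib^JB_{i,J}.$$
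Define a linear map $(\mu,\ell)\colon V\to\R^r\times\R^l$ by sending $B_{i,J}$ to the coefficient vector of $a_ib^J$ in $(e,y)$, and by setting $\mu(1)=0$ and $\ell(1)=(0,\dots,0,1)$. Then
$$(\mu,\ell)(\Theta(a,b))=(e,y).$$
The matrix of this map has entries in $\K$. Its kernel therefore has a basis $\chi_1,\dots,\chi_s$ given by everywhere defined $\{\sin,/\}$-terms. Let
\begin{align*}
W(\kappa)={}&x\cdot\Bigl(\varphi_0+1\big/\bigl(1/(\cc\varphi_1+\dots+\cc\varphi_p)\bigr)\Bigr)\cdot\prod_{j=1}^{h-1}\bigl(1+\cc x^{2^{j-1}L}\bigr)\cdot\bigl(1+\kappa x^{2^{h-1}L}\bigr)\\
&+\cc\chi_1+\dots+\cc\chi_s .
\end{align*}

\emph{Step 4: its family.} Let $V_0=\ker\mu$. Fix the values $a,b$ in the product, and let the last $s$ constants vary. We obtain exactly the functions $f\in V$ with $(\mu,\ell)(f)=(e,y)$, restricted to
$$\Delta_a=\Bigl\{x\Bigm|\sum_{i=1}^p a_i\varphi_i(x)\ne0\Bigr\}.$$
Note that $e$ and $\Delta_a$ depend neither on $M$ nor on $\kappa$.

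If $e\neq0$, then $y$ runs through all of $\R^l$ as $M$ varies. We thus obtain $f|_{\Delta_a}$ for all $f\in V$ with $\mu(f)=e$, whatever the value of $\kappa$. Let $\Gamma$ be the set of all functions obtained with $e\ne0$.

We have $e=0$ precisely when all copies equal one point $z\in S$ and $a=u(z)$. In that case $\Delta_a=\Delta(z)$, $\Theta(a,b)\in V_0$, and $\ell(\Theta(a,b))=y=Y_0(z)+\kappa Y_1(z)$. This proves~\eqref{eq:sharing} and the claim about the image of $\ell$.

If $U=1$, take $p=0$, $\varphi_0=1$, $L=1$ and $\K=\Q$. Omit the block $a-\widehat u$ and the summand with the two divisions. The same proof applies, with all domains equal to $\R$.
\end{proof}

\subsection{Grammar with sine and generic constants}

We now treat the last minimal wild set. One occurrence of sine is enough.

\begin{lema}\label{lem:sine}
The set $\N\setminus H$ has a test sequence whose terms have the form $\sin(u)$, where $u$ is a $\{\cc\}$-term.
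\end{lema}

Together with Lemmas~\ref{lem:test} and~\ref{lem:easy}, this proves Theorem~\ref{thm:main}(a).

\begin{proof}[Proof of Lemma~\ref{lem:sine}]
Choose an integer polynomial $Q$ such that $k\in H$ if and only if $Q(k,\zeta)=0$ for some $\zeta\in\Z^N$. For $\rho\in[6,7]$ and $\zeta\in\R^N$, put
$$X(\rho,\zeta)=\bigcup_{a\in\{0,\rho,\rho\zeta_1,\dots,\rho\zeta_N\}}\{y\in\R\mid 0<|y-a|\le4\}.$$
Since $\pi<4<2\pi$, the set indexed by $a$ meets every residue class modulo $2\pi$ except that of $a$. Therefore
\begin{equation}\label{eq:cover}
X(\rho,\zeta)+2\pi\Z=\begin{cases}\R\setminus2\pi\Z&\text{if $\rho=2\pi$ and $\zeta\in\Z^N$,}\\ \R&\text{otherwise.}\end{cases}
\end{equation}

Let $z=(n,\rho,\zeta,y,t,a,r_1,r_2,r_3)$, and define $S$ by
\begin{gather*}
Q(n,\zeta)=0,\qquad(\rho-6)(7-\rho)=r_1^2,\qquad a(a-\rho)\prod_{i=1}^N(a-\rho\zeta_i)=0,\\
(y-a)r_2=1,\qquad16-(y-a)^2=r_3^2 .
\end{gather*}
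Apply Lemma~\ref{lem:sharing} with $U=1$ and
$$Y_0+\kappa Y_1=\bigl(n,\rho,\zeta,\,y+(n-\kappa)t\bigr).$$
All domains equal $\R$, so we omit them. Let $\Omega$ be the set of real tuples $(n,\rho,\zeta,\eta)$ with $Q(n,\zeta)=0$ and $6\le\rho\le7$. Then $\Omega_\kappa$ consists of the tuples in $\Omega$ for which $n\ne\kappa$ or $\eta\in X(\rho,\zeta)$. In particular, $\bigcup_\kappa\Omega_\kappa=\Omega$.

The elements of $\Phi(W(\cc))$ are polynomials of degree less than some $d\geq1$. Put
$$w=\sin\bigl(x^d+W(\cc)\bigr),\qquad v_k=\sin\bigl(x^d+W(k)\bigr).$$
For polynomials $f,g$ of degree less than $d$, we have
$$\sin(x^d+f)-\sin(x^d+g)=2\cos\Bigl(x^d+\frac{f+g}2\Bigr)\sin\frac{f-g}2 .$$
The cosine factor has isolated zeros. The difference thus vanishes identically if and only if $f-g$ is a constant in $2\pi\Z$. Adding such a constant preserves $V_0$ and its complement, and on $V_0$ it adds the same constant to the last coordinate of $\ell$. By~\eqref{eq:sharing} and~\eqref{eq:cover}, the set $\Phi(w)\setminus\Phi(v_k)$ consists exactly of the functions $\sin(x^d+f)$ with $f\in V_0$ and
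$$\ell(f)\in\{(k,2\pi,\zeta,\eta)\mid\zeta\in\Z^N,\ Q(k,\zeta)=0,\ \eta\in2\pi\Z\}.$$
All these tuples lie in $\Omega$, and hence in the image of $\ell$. So $\Phi(w)\setminus\Phi(v_k)$ is empty if and only if $k\notin H$, and these differences are disjoint for different $k$. As $\Phi(v_k)\subseteq\Phi(w)$, we conclude that $v_k\sim w$ if and only if $k\notin H$, and that the $v_k$ with $k\in H$ are pairwise inequivalent.
\end{proof}

\subsection{Grammar with sine, division and generic constants}

Inclusion of one family in another supplies a universal and an existential real quantifier. Division supplies a third quantifier, because a function is total only if its denominators are nonzero for all $x$. We match these quantifiers with the following form of~\eqref{eq:pi12}, proved in~\ref{app:normal}. Let
$$\Lambda=\{\sin(j^2\pi^2)\mid j=0,1,2,\dots\}.$$

\begin{lema}\label{lem:normal}
For every $\Pi^1_2$ set $C$, there is an effectively closed $K\subseteq\R^3$ such that, for all $k\in\N$,
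$$k\in C\iff\forall y\in\R\ \exists d\in\R\setminus\Lambda\colon(k,y,d)\in K.$$
\end{lema}

\begin{lema}\label{lem:top}
Every $\Pi^1_2$ set $C$ has a test sequence of $\{\sin,/,\cc\}$-terms.
\end{lema}

\begin{proof}
Take $K$ from Lemma~\ref{lem:normal} and the corresponding $D$ from Lemma~\ref{lem:closed}. Define the nonnegative function
$$A(n,y,d,x)=D(n,y,d,x)^2\cdot\Bigl((\sin x)^2+\bigl(d-\sin(x^2)\bigr)^2\Bigr).$$
As a function of $x$, the first factor has a zero if and only if $(n,y,d)\notin K$. The second has a zero if and only if $d\in\Lambda$. Hence
\begin{equation}\label{eq:nozero}
k\in C\iff\forall y\ \exists d\colon A(k,y,d,\cdot)\text{ has no zero}.
\end{equation}

Apply Lemma~\ref{lem:sharing} with $z=(n,y,d,s,t)$, $S=\R^5$,
$$U=A(n,y,d,x)+s^2,\qquad Y_0+\kappa Y_1=\bigl(n,\,y,\,s+s(n-\kappa)t\bigr),$$
and put $w=W(\cc)$ and $v_k=W(k)$.

The points with $s=0$ contribute to $\Omega_\kappa$ the pairs
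$$\bigl(\{x\mid A(n,y,d,x)\ne0\},\,(n,y,0)\bigr),$$
which do not depend on $\kappa$. The points with $s\ne0$ contribute exactly the pairs $(\R,(n,y,\eta))$ with $n\ne\kappa$ or $\eta\neq0$. For $\Omega=\bigcup_\kappa\Omega_\kappa$, we get
$$\Omega\setminus\Omega_k=\bigl\{(\R,(k,y,0))\bigm| A(k,y,d,\cdot)\text{ has a zero for every }d\bigr\}.$$
All these pairs have the domain $\R$. A total function $f\in V_0$ does not belong to $\Gamma$, and it can arise in~\eqref{eq:sharing} only from the pair $(\R,\ell(f))$. Therefore
$$\Phi(w)\setminus\Phi(v_k)=\{f\in V_0\mid(\R,\ell(f))\in\Omega\setminus\Omega_k\}.$$
By~\eqref{eq:nozero} and the statement about the image of $\ell$, this set is empty if and only if $k\in C$. The sets for different $k$ are disjoint. Since $\Phi(v_k)\subseteq\Phi(w)$, we have $v_k\sim w$ if and only if $k\in C$, and the remaining $v_k$ are pairwise inequivalent.
\end{proof}

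For the upper bounds, we reduce the calculation of probabilities to testing equivalence.

\begin{lema}\label{lem:sum}
Given an oracle for $\sim$ on $O$-terms, $P([w])$ can be calculated to any precision, uniformly in the $O$-grammar $G$ and the $O$-term $w$.
\end{lema}

\begin{proof}
Enumerate the parse trees $\tau_1,\tau_2,\dots$ without repetition until $Z_G-\sum_{i\le j}P(\tau_i)<\epsilon$. This condition is decidable and is eventually met. Return the sum of $P(\tau_i)$ over those $i\le j$ for which $\str{\tau_i}\sim w$. The trees not examined have total probability below $\epsilon$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
By induction on the term $v$, the domain of $f_{v,c}$ is effectively open relative to $c$, and $f_{v,c}$ is computable on it relative to $c$, uniformly in $v$. By compactness, containment of a closed rational box in the domain is a c.e.\ condition relative to $c$. Two functions $f_{v,c}$ and $f_{w,c'}$ are equal if and only if their domains contain the same closed rational boxes and they agree at all rational points of the domain. This is an arithmetical condition on $v,w,c,c'$.

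The inclusion $\Phi(v)\subseteq\Phi(w)$ says $\forall c\,\exists c'\colon f_{v,c}=f_{w,c'}$. Hence $\sim$ is $\Pi^1_2$, and Lemma~\ref{lem:sum} gives the claim about the oracle. Finally, $P([w])>q$ holds if and only if some finite set of parse trees, all deriving strings equivalent to $w$, has total probability above $q$. This condition is $\Pi^1_2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $C$ be $\Pi^1_2$-complete, and let $w$, $(v_k)$ be its test sequence from Lemma~\ref{lem:top}. The first two claims follow from Lemma~\ref{lem:test} and part~(c).

For the last claim, we adapt the argument that recovers the halting problem from the halting probability~\cite{chaitin}. Let $\tau$ be a parse tree of $G_O$. We claim that $\str\tau\sim w$ if and only if there are a rational $r$ and a finite set $F$ of parse trees such that $\tau\notin F$, no tree in $F$ derives a string equivalent to $w$, and
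$$Z_{G_O}-\sum_{\sigma\in F}P(\sigma)-P(\tau)<r<P([w]).$$
Indeed, the trees deriving strings outside $[w]$ have total probability $Z_{G_O}-P([w])$. If $\str\tau\sim w$, a sufficiently large $F$ works because $P(\tau)>0$. Otherwise, the left-hand side is always at least $P([w])$.

If the number $P([w])$ were $\Sigma^1_2$, this condition would be $\Sigma^1_2$, because $\not\sim$ is. Applying it to a parse tree of $v_k$ would show that $C$ is $\Sigma^1_2$, a contradiction.
\end{proof}

\subsection{Tame grammars}

By Lemma~\ref{lem:sum}, Theorem~\ref{thm:main}(d) follows once $\sim$ is decidable for tame $O$. We deduce this from known decision procedures. Schanuel's conjecture states that $\Q(z_1,\dots,z_n,e^{z_1},\dots,e^{z_n})$ has transcendence degree at least $n$ whenever the complex numbers $z_1,\dots,z_n$ are linearly independent over $\Q$. A structure on $\R$ is \emph{o-minimal} if each definable subset of $\R$ is a finite union of points and intervals. We use three results.
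\begin{enumerate}
\item The ordered field of reals is o-minimal and has a decidable first-order theory~\cite{tarski}.
\item Its expansion by $\exp$ is o-minimal~\cite{wilkie}. Under Schanuel's conjecture, its theory is decidable~\cite{macintyre}; see also~\cite{berarducci}.
\item Under Schanuel's conjecture, it is decidable whether an elementary number is zero~\cite{richardson97}. The elementary numbers include the values of all $\{\sin,\exp\}$-terms without variables.
\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{thm:main}(d)]
Suppose first that $\sin\notin O$. By introducing a variable for each subterm, we can write a first-order formula $\Psi_v(c,x,y)$ expressing that $f_{v,c}$ is defined at $x$ and has the value $y$. The inclusion $\Phi(v)\subseteq\Phi(w)$ is then the sentence
$$\forall c\ \exists c'\ \forall x\ \forall y\colon\ \Psi_v(c,x,y)\leftrightarrow\Psi_w(c',x,y).$$
It belongs to the language of the first structure above if $\exp\notin O$, and of the second otherwise, possibly extended by the constants $\pi$ and $\ln2$.

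Naming a computable real $\xi$ in such an o-minimal structure preserves o-minimality, and it also preserves decidability. If $\xi$ is definable without parameters, substitute a fixed definition. Otherwise, consider any formula $\psi(t)$. The set it defines has finitely many boundary points, each definable without parameters, so $\xi$ is not among them. We can thus decide $\psi(\xi)$ by searching for a rational interval around $\xi$ on which $\psi$ is always true or always false. Apply this to $\pi$ and then to $\ln2$. The choice between the two cases is made once for each constant and does not depend on the input.

It remains to consider $O\subseteq\{\sin,\exp\}$. Every term now describes one total analytic function, so we must decide whether a term $f$ vanishes identically. We use a standard differential-algebraic argument (cf.~\cite{shackell}). Let $y=(y_1,\dots,y_s)$ list the functions $x_1,\dots,x_n,\pi,\ln2$, together with $\exp g$, $\sin g$ and $\sin(g+\pi/2)$ for all subterms $g$ of $f$. We can effectively write $f$ and each $\partial y_i/\partial x_n$ as polynomials in $y$ over $\Q$. The chain rule gives polynomials $F_j$ over $\Q$ with $\partial^jf/\partial x_n^j=F_j(y)$.

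By Hilbert's basis theorem and the decidability of ideal membership, we can find $J\ge1$ with $F_J\in(F_0,\dots,F_{J-1})$. On every line parallel to the $x_n$-axis, $f$ then satisfies a monic homogeneous linear differential equation of order $J$ with continuous coefficients. Hence $f$ vanishes identically if and only if $F_0(y),\dots,F_{J-1}(y)$ vanish identically on $x_n=0$. These are $\{\sin,\exp\}$-terms in fewer variables. By induction, we arrive at finitely many terms without variables, to which the third result applies.
\end{proof}

\begin{note}
For the four-operation grammar with generic constants, the algorithm needs only the enumeration in Lemma~\ref{lem:sum} and Tarski's procedure. When $\sin$ or $\exp$ is present, a zero test for constants is unavoidable. Indeed, an algorithm as in part~(d), applied to the two-rule grammar $\nt S\to0\mid v$ of~\cite{source}, decides whether $v\sim0$. The preprint~\cite{report} reports that Schanuel's conjecture has recently been proved. We have not verified this and keep it as an explicit hypothesis.
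\end{note}

\subsection{A note on exact probabilities}

Part~(d) yields approximations. For arbitrary grammars, it cannot be strengthened to an output that can be tested for equality with a rational number, even when $O=\emptyset$.

\begin{thm}\label{thm:exact}
Given a PCFG that derives only terms built from $0,1,x,+,-,\cdot$ and brackets, it is undecidable whether $P([0])=1/2$.
\end{thm}

\begin{proof}
Let $Q$ be an integer polynomial. As in Step~2 of the proof of Lemma~\ref{lem:sharing}, form the multilinear system $e=(\widehat Q,z^{(2)}-z^{(1)},\dots,z^{(g)}-z^{(1)})$, and call its variables $b_1,\dots,b_h$. It has an integer zero if and only if $Q$ does.

The coefficients of $\Theta(b)=\prod_{j=1}^h(1+b_jx^{2^{j-1}})$ are the monomials $b^J$. We can therefore compute a $\Z$-linear map $\mu$, defined on the integer polynomials of degree below $2^h$, such that $\mu(\Theta(b))=e(b)$. Compute a $\Z$-basis $\chi_1,\dots,\chi_s$ of its kernel, and consider the grammar
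\begin{align*}
\nt S&\to 0\ \ [\tfrac12]\quad\mid\quad\prod_{j=1}^h\bigl(1+(\nt I)\cdot x^{2^{j-1}}\bigr)+(\nt I)\cdot(\chi_1)+\dots+(\nt I)\cdot(\chi_s)\ \ [\tfrac12],\\
\nt I&\to\nt I+1\ \ [\tfrac13]\quad\mid\quad\nt I-1\ \ [\tfrac13]\quad\mid\quad0\ \ [\tfrac13].
\end{align*}
Each occurrence of $\nt I$ independently takes every integer value with positive probability. The second rule for $\nt S$ can thus produce the zero polynomial if and only if $\Theta(b)\in\ker\mu$ for some $b\in\Z^h$. So $P([0])>1/2$ if $Q$ has an integer zero, and $P([0])=1/2$ otherwise. The claim follows from the DPRM theorem.
\end{proof}

\section{Conclusion}

Calculating the probability of an expression is a $\Pi^1_2$-complete problem, and the universal grammar with generic constants attains this complexity at a fixed precision. Among its restrictions $G_O$, the minimal ones without an approximation algorithm combine sine with division, with absolute value, or with generic constants. Under Schanuel's conjecture, there are exactly two maximal ones with such an algorithm: one omits only sine, and the other keeps only sine and the exponential function. All lower bounds are unconditional, and so is the algorithm for four operations with generic constants.

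Three questions remain. First, that algorithm is not efficient, and it would be useful to know how fast the approximation can be made. Second, Theorem~\ref{thm:exact} uses specially built grammars, so it does not settle exact comparison for the four-operation grammar itself. Third, we have not determined the exact degree of unsolvability for every wild set, for instance for $O=\{\sin,\cc\}$.

\appendix

\section{Describing closed sets with sine terms}\label{app:closed}

The penalty function and the dense curve below follow Richardson~\cite{richardson68}. That $\pi$ can be avoided in constructions of this kind was shown by Laczkovich~\cite{laczkovich}. We give the details because we need real parameters that stay outside all sines.

\begin{proof}[Proof of Lemma~\ref{lem:closed}]
Consider the integer tuples $(z_0,\dots,z_m)$ with $z_0\ge1$ for which the closed ball $\{a\mid\sum_{j=1}^m(z_0a_j-z_j)^2\le m+1\}$ is disjoint from $K$. By compactness, they form a c.e.\ set. By the DPRM theorem, this set is the projection of the set of integer zeros of an integer polynomial $Q(z_0,\dots,z_N)$, where $N\ge m$. Put
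$$F(a,z)=\sum_{j=1}^m(z_0a_j-z_j)^2-m+(m+1)Q(z)^2 .$$

If $a\in K$, then $F(a,z)\ge1$ for every integer tuple $z$, since either $Q(z)\neq0$ or the first sum exceeds $m+1$. If $a\notin K$, take $z_0$ large and let $z_j$ be an integer nearest to $z_0a_j$. The corresponding ball is small and contains $a$, so it misses $K$. The tuple thus extends to a zero $z$ of $Q$, and $F(a,z)\le m/4-m<0$. Also, $F(a,0)\ge1$ for all $a$, because $Q(0)\ne0$.

Next we pass from integer to real arguments. Choose an integer polynomial $M(a,\xi)$ that bounds $\sum_i|\partial F/\partial z_i(a,\xi')|$ whenever $\|\xi'-\xi\|_\infty\le1$. For example, replace the coefficients of the partial derivatives by their absolute values, substitute $a_j^2+1$ for $a_j$ and $\xi_i^2+2$ for $z_i$, and add the results. For a new variable $\eta$, put
$$\rho=3+\sin^2\eta,\qquad\sigma(\xi,\eta)=2\sum_{i=0}^N\bigl(\sin^2(\rho\xi_i)+\xi_i^2\sin^2\rho\bigr).$$
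Let $z$ be an integer point nearest to $\xi$, and let $\delta=\|\xi-z\|_\infty$. Since $|\rho-\pi|<\pi/2$, we have $|\rho-\pi|\le2|\sin\rho|$. Therefore
$$2|\xi_i-z_i|\le|\sin(\pi\xi_i)|\le|\sin(\rho\xi_i)|+2|\xi_i\sin\rho|,$$
which gives $\delta^2\le\sigma$.

Let $\widetilde F(a,\xi,\eta)=F(a,\xi)+M(a,\xi)^2\sigma(\xi,\eta)$. For $a\in K$, the mean value theorem yields
$$\widetilde F(a,\xi,\eta)\ge1-M\delta+M^2\delta^2\ge\tfrac34 .$$
For $a\notin K$, the function $\widetilde F(a,\cdot,\cdot)$ takes both signs, because $\sigma=0$ when $\xi$ is an integer point and $\rho=\pi$.

Finally, we pass to one variable. Let $h(x)=x\sin x$ and $g(x)=x\sin(x^3)$. Given reals $r$ and $s$, there are arbitrarily large $x_0>|s|$ with $h(x_0)=r$. On $[x_0,x_0+3/x_0^2]$, the function $x^3$ increases by more than $2\pi$, so $g$ takes the value $s$ there. On the same interval, $h$ stays within $3(x_0+2)/x_0^2$ of $r$. By induction, the curves
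$$\gamma_1(x)=x,\qquad\gamma_{j+1}(x)=\bigl(h(x),\gamma_j(g(x))\bigr)$$
have dense images in $\R,\R^2,\dots$, respectively. The function $D(a,x)=\widetilde F(a,\gamma_{N+2}(x))$ has all the required properties.
\end{proof}

\section{A normal form for $\Pi^1_2$ sets}\label{app:normal}

\begin{proof}[Proof of Lemma~\ref{lem:normal}]
Since $\pi$ is irrational, the numbers $\sin(j^2\pi^2)$, $j\ge0$, are pairwise distinct and lie in $(-1,1)$. They are dense in this interval by Weyl's theorem, which says that $(j^2\xi)_j$ is equidistributed modulo $1$ for every irrational $\xi$~\cite{kuipers}; take $\xi=\pi/2$. Being distinct and uniformly computable, they can be effectively compared. Cantor's back-and-forth construction therefore gives a computable order isomorphism $\Lambda\to\Q$. It extends to an increasing bijection $\theta\colon(-1,1)\to\R$.

For a finite sequence $s$ of positive integers, let $J_s$ be the open interval with rational endpoints whose irrational points are the continued fractions $[0;\alpha_1,\alpha_2,\dots]$ with $\alpha$ extending $s$. Thus $J_\emptyset=(0,1)$, and $J_s$ and $J_t$ are disjoint unless one of $s,t$ extends the other. Put $I_s=\theta^{-1}(J_s)$. The endpoints of $I_s$ lie in $\Lambda$ and are computable from $s$. The points $d\in\overline{I_\emptyset}\setminus\Lambda$ correspond bijectively to infinite sequences $\alpha$, in such a way that $d\in I_s$ if and only if $\alpha$ extends $s$.

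Write $C$ as in~\eqref{eq:pi12}. Obtain $K$ from $\R^2\times\overline{I_\emptyset}$ by removing the box
$$(k-\tfrac12,k+\tfrac12)\times J_t\times I_s$$
whenever $s$ and $t$ have equal length and $R(k,t,s)$ fails. The set $K$ is effectively closed. For $k\in\N$ and $y\in\R$, a point $d\notin\Lambda$ with $(k,y,d)\in K$ exists if and only if
\begin{equation}\label{eq:branch}
\exists\alpha\ \forall t\colon\quad y\in J_t\ \Longrightarrow\ R(k,t,\alpha|_{|t|}).
\end{equation}
For $y=[0;\beta_1,\beta_2,\dots]$, this says $\exists\alpha\,\forall j\colon R(k,\beta|_j,\alpha|_j)$. So if~\eqref{eq:branch} holds for all $y$, then $k\in C$. Conversely, for any real $y$, all sequences $t$ with $y\in J_t$ are initial segments of one infinite sequence $\beta$. If $k\in C$, the sequence $\alpha$ that~\eqref{eq:pi12} provides for this $\beta$ satisfies~\eqref{eq:branch}.
\end{proof}

\end{document}
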